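\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\bgt}{\mathbf{c}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\Trial}{\textsf{Trial}}
\newcommand{\Best}{\textsf{HeavyTrack}}

\title{Nonmonotone Submodular Maximization under Routing Constraints:\\ A Loss Logarithmic in $k$, with No Over-budget}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Submodular objectives such as diversity and mutual information often have to be maximized under a budget on the tour or multicast tree that connects the chosen items. When the feasible sets form a $k$-system, Zhang, Li, Wu and Sun state a $[\frac{k}{4(k+1)^2},1+\theta]$-bicriterion approximation for this problem. For general $k$-systems, a loss linear in $k$ is unavoidable. We show that for routing constraints the loss is only logarithmic. Our randomized polynomial-time algorithm never exceeds the budget, does not need to know $k$, and obtains an $\Omega(1/\log(k+1))$ fraction of the optimum for every nonnegative submodular objective. This is new even for monotone objectives, where the known logarithmic guarantees depend on the number of items in an optimal route. For fixed $k$, we obtain in polynomial time an absolute constant fraction, independent of $k$. The main step is a rounding theorem that reduces the problem, at a constant loss, to walks through $O(k)$ items. Under a standard complexity assumption, the exponent of the logarithm cannot be lowered.
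\end{abstract}

\section{Introduction}

A set function is submodular if the gain from a new item can only shrink as more items are chosen. Many measures of information and representativeness have this property, and several of them are not monotone. In applications the chosen items often have to be connected. A robot must tour its sensing locations on one battery charge, and a user must reach the chosen processors through a multicast tree of bounded cost. In such settings it is NP-hard even to decide whether a given set is feasible.

Zhang, Li, Wu and Sun~\cite{ZLWS} study this problem by viewing the feasible sets as a $k$-system. Their main theorem states that an iterated greedy algorithm obtains a $\frac{k}{4(k+1)^2}$ fraction of the optimum while exceeding the budget by a factor of at most $1+\theta$, where $1+\theta$ is the accuracy with which routing costs are evaluated. Better algorithms are known for $k$-systems with an exact feasibility oracle~\cite{FHK,Han,Agg}, but no polynomial-time algorithm for general $k$-systems can beat $1/k$~\cite{BV}. A second line of work uses the graph and ignores $k$. For monotone objectives it has recently reached the ratio $\Omega(1/\log m)$, where $m$ is the number of items on an optimal route~\cite{BN}. However, $m$ can be arbitrarily large while $k$ stays constant.

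In this paper we obtain an
\[
\bigl[\,\Omega(1/\log(k+1)),\ 1\,\bigr]\text{-approximation}
\]
for nonmonotone objectives, under both tour and tree budgets (Theorem~\ref{thm:main}). Compared with~\cite{ZLWS}, the dependence on $k$ improves exponentially and the over-budget disappears. For each fixed $k$ we also get, in polynomial time, a constant ratio that does not depend on $k$ (Corollary~\ref{cor:fixed}). Both results rest on a rounding theorem (Theorem~\ref{thm:round}). Roughly, if a fractional route is cut into pieces of $\Theta(k)$ items and the pieces are sampled independently, then a constant fraction of the sample can be joined into constantly many feasible routes. Our algorithm is randomized and its constants are very large, so the improvement in the ratio is asymptotic in $k$.

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:prelim} defines the problem and records its hardness. Section~\ref{sec:algo} presents and analyzes the algorithm, and Section~\ref{sec:concl} concludes.

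\section{Related Work}\label{sec:related}

Table~\ref{tab} lists the results closest to ours. Ratios are written as fractions of the optimum.

\begin{table}[t]
\centering\small
\caption{Polynomial-time guarantees. The rows for general $k$-systems need an exact feasibility oracle. Here $m$ is the number of items on an optimal route.}\label{tab}
\begin{tabular}{llll}\toprule
paper (year) & objective & constraint & approximation ratio\\\midrule
\cite{FNW} (1978) & monotone & $k$-system & $1/(k+1)$\\
\cite{Roh} (2026) & monotone & routing & $2^{-O(\sqrt{\log n\log\log n})}$\\
\cite{BN} (2026) & monotone & routing & $\Omega(1/\log m)$\\
\cite{GRST} (2010) & nonmonotone & $k$-system & $\Omega(1/k)$\\
\cite{FHK} (2020) & nonmonotone & $k$-system & $1/(1+\sqrt{k+2})^2$\\
\cite{Han} (2021) & nonmonotone & $k$-system & $(1-\varepsilon)/(1+\sqrt{k})^2$, randomized\\
\cite{Agg} (2026) & nonmonotone & $k$-system & $1/(k+(1+o(1))\ln k)$, randomized\\
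\cite{ZLWS} (2022) & nonmonotone & routing & $[\frac{k}{4(k+1)^2},1+\theta]$, bicriterion\\\midrule
this paper & nonmonotone & routing & $\Omega(1/\log(k+1))$, randomized\\
this paper & nonmonotone & routing, fixed $k$ & absolute constant, randomized\\\bottomrule
\end{tabular}
\end{table}

\subsection{Monotone Submodular Maximization}

\textbf{$k$-system Constraint.} The greedy algorithm has ratio $1/(k+1)$~\cite{FNW}. Polynomially many oracle queries do not suffice for $1/k+\varepsilon$~\cite{BV}.

\textbf{Routing Constraint.} For additive objectives, a budget on the length of a walk gives the orienteering problem, which has constant-factor algorithms in undirected graphs~\cite{Blum,CKP}. For monotone submodular objectives, Chekuri and P\'al~\cite{CP} obtain a logarithmic loss in quasi-polynomial time. Ghuge and Nagarajan~\cite{GhN} obtain $\Omega(\log\log m/\log m)$ for trees, also in quasi-polynomial time. After progress by Rohwedder and Zenklusen~\cite{RZ} and Rohwedder~\cite{Roh}, Belgi and Nutov~\cite{BN} reached $\Omega(1/\log m)$ for walks in polynomial time, even in directed graphs. We call their algorithm as a subroutine, but ask it to compete only with walks through $O(k)$ items.

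\subsection{Nonmonotone Submodular Maximization}

\textbf{$k$-system Constraint.} Gupta et al.~\cite{GRST} introduced the iterated greedy framework. The loss was later reduced to $k+O(\sqrt k)$~\cite{FHK,Han}, and Aggarwal~\cite{Agg} obtains $k+(1+o(1))\ln k$.

\textbf{Routing Constraint.} Zhang et al.~\cite{ZLWS} combine the framework of~\cite{GRST} with approximate evaluation of the routing cost. We take the problem from their paper, but our proofs do not use their results.

\subsection{Techniques That We Borrow}

Regret and the splitting of walks by regret come from Friggstad and Swamy~\cite{FS}. Treating separately the distances from the depot at which a walk backtracks goes back to Blum et al.~\cite{Blum}. Theorem~\ref{thm:greedy} adapts the known contention resolution argument for $k$-systems~\cite{Yan,CVZ,GuN}. Attaching items to a random sample is in the spirit of~\cite{GKPR}, and building a fractional solution in small steps follows continuous greedy~\cite{CCPV}. Paying a prescribed credit against a residual function is similar to the credit rule of~\cite{BN}. To handle nonmonotonicity we combine the random-subset bound of~\cite{FMV} with standard polymatroid operations~\cite{Fuj}, and we claim no novelty for that step. The new parts are the relaxation of Section~\ref{sub:plans} and Theorems~\ref{thm:hubs}--\ref{thm:value}.

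\section{Preliminaries and Problem Statement}\label{sec:prelim}

\subsection{Submodular Maximization}

Let $\Omega$ be a set of $n$ items. A function $f$ on $2^\Omega$ is \emph{submodular} if $f(X\cup Y)+f(X\cap Y)\le f(X)+f(Y)$ for all $X,Y$. Our objective $f$ is submodular and nonnegative, with $f(\emptyset)=0$.\footnote{If $f(\emptyset)>0$, reset it to zero, which preserves submodularity, and compare the output with $\emptyset$ at the end.} It is given by a value oracle on all subsets of $\Omega$, whose answers are integers of polynomial bit length. We write $X+v$ for $X\cup\{v\}$, $w(X)$ for $\sum_{v\in X}w_v$, and $a^+$ for $\max\{a,0\}$. We use two known results.

\begin{itemize}
\item[(T1)] An integer-valued submodular function can be minimized in polynomial time~\cite{GLS}.
\item[(T2)] If $R$ is a uniformly random subset of $Y$, then $\E f(R)\ge\frac14\max_{X\subseteq Y}f(X)$~\cite[Theorem 2.1]{FMV}.
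\end{itemize}

\subsection{Routing-based Cost Function}

The items and a depot $r$ are located at vertices of an undirected graph. Edges have nonnegative integer costs, and item $v$ has a nonnegative integer visiting cost $c_v$. The cost $\rho(S)$ is $\sum_{v\in S}c_v$ plus the cost of a cheapest route through $r$ and $S$. A route is a closed walk in the \emph{tour model} and a tree in the \emph{tree model}. These are the two settings considered in~\cite{ZLWS}. Routes without a depot are treated in Section~\ref{sub:remarks}.

We absorb the visiting costs into the graph. Move each item $v$ to a new leaf, attached by an edge of cost $c_v/2$ in the tour model and $c_v$ in the tree model. Then $\rho(S)$ is just the cost of a cheapest route. Let $d$ be the shortest-path distance on $\Omega+r$. From now on a \emph{walk} is a sequence of points of $\Omega+r$, and its length is measured by $d$. When a walk is used as a set, we mean its set of items.

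We use two further results. In both, the input consists of a finite metric, endpoints $a,b$ and a bound $\ell\ge d(a,b)$. A deterministic polynomial-time algorithm returns an $a$--$b$ walk of length at most $\ell$ with the following guarantee.

\begin{itemize}
\item[(T3)] For nonnegative weights on the points, the walk has at least a third of the largest weight of such a walk. This is the $(2+\varepsilon)$-approximation of~\cite[Theorem 1.1]{CKP}, with the usual scaling of weights.
\item[(T4)] For an integer $K\ge2$ and a monotone submodular $g$ with $g(\emptyset)=0$, the walk has value at least $g(Y)/\alpha_K$ for every set $Y$ of at most $K$ points that lies on an $a$--$b$ walk of length at most $\ell$. Here $\alpha_K=O(\log K)$~\cite[Theorem 3(i)]{BN}.
\end{itemize}

\subsection{Problem Definition and an Example}

Given a budget $\bgt$, let $\I=\{S\subseteq\Omega:\rho(S)\le\bgt\}$. This family is closed under taking subsets. We want to maximize $f$ over $\I$. Let $S^*$ be an optimal set and $\OPT=f(S^*)$; we may assume $\OPT>0$. We delete every item that is infeasible on its own. Since route costs are integers, we may also replace $\bgt$ by $\lfloor\bgt\rfloor+\frac12$. A \emph{$[p,q]$-approximation} returns a set $S$ with $\E f(S)\ge p\cdot\OPT$ that always satisfies $\rho(S)\le q\bgt$.

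A \emph{base} of $X\subseteq\Omega$ is a maximal feasible subset of $X$. Throughout, $k$ is the least positive integer for which $\I$ is a \emph{$k$-system}: for every $X\subseteq\Omega$, any two bases $B_1,B_2$ of $X$ satisfy $|B_1|\le k|B_2|$.\footnote{The definition printed in~\cite{ZLWS} mentions only $X=\Omega$, but the result of~\cite{GRST} invoked there uses the standard definition given here. The distinction matters. Adding $n$ free and worthless items at the depot makes the ratio for $X=\Omega$ at most 2 in any instance, so the reduction in Theorem~\ref{thm:hard} rules out a guarantee in terms of that ratio alone.} Since singletons are feasible, $k\le\max_{S\in\I}|S|\le n$.

\textbf{Example.} Suppose every visiting cost is at least $c^{\min}>0$, and $\rho(\{v\})\le\kappa c^{\min}$ for every item. A base $S$ of an infeasible set satisfies $\bgt<(|S|+1)\kappa c^{\min}$, because $\rho$ is subadditive. Every feasible set has at most $\bgt/c^{\min}$ items. Hence $k\le\lceil2\kappa\rceil$, however large the budget and the optimal route are.

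\subsection{Hardness of Our Problem}

The following observation is essentially the argument of~\cite[Section 4]{CP}. It shows that the exponent of the logarithm in our guarantee is optimal, even if a constant over-budget is allowed.

\begin{theorem}\label{thm:hard}
Fix $0<\varepsilon<1$ and $q\ge1$. Neither model has a polynomial-time $[\Omega(1/\log^{1-\varepsilon}(k+1)),q]$-approximation, unless NP has randomized quasi-polynomial-time algorithms.
\end{theorem}
\begin{proof}
Under this assumption, group Steiner tree instances of size $L$ cannot be approximated within $O(\log^{2-\varepsilon}L)$~\cite{HK}. Given an instance, let the items be its vertices, with no visiting costs. Guess a vertex of an optimal tree as the depot, and guess a budget between two and four times the optimal cost. Let $f(S)$ count the groups that $S$ hits and that have not been hit before. Since $k\le L$, each call of the supposed algorithm hits an $\Omega(1/\log^{1-\varepsilon}L)$ fraction of the remaining groups in expectation. After $O(\log^{2-\varepsilon}L)$ calls, all groups are hit with probability at least $2/3$. A minimum spanning tree under $d$ of the depot and the chosen items then gives the excluded approximation.
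\end{proof}

\section{Our Algorithm}\label{sec:algo}

In a $k$-system, $j$ chosen items can block at most $kj$ items of a feasible set. This is why greedy algorithms lose a factor $k$. Suppose now that an optimal route is cut, at a random offset, into pieces of $K\ge12k$ consecutive items. Each item starts a piece with probability at most $1/K$, so blocking among the starting items costs only a constant factor. Inside a piece, (T4) loses $O(\log K)$.

The difficulty is that a cheap route through the starting items need not extend to a cheap route through the pieces, since a piece may end far from where it starts. We resolve this by requiring the pieces to form a flow, and following that flow from the end of each piece back to a common route. This construction is needed only in the analysis. The algorithm turns the sampled pieces into additive weights and solves an additive orienteering problem.

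\subsection{Algorithm Description}

\subsubsection{Tracks, Slots and Plans}\label{sub:plans}

The \emph{height} of $v$ is $h(v)=d(r,v)$. The \emph{regret} of a step from $u$ to $v$ is
\[
\gamma(u,v)=d(u,v)+h(u)-h(v).
\]
It satisfies the triangle inequality, and
\begin{equation}\label{eq:regret}
\gamma(r,v)=0,\qquad \gamma(u,v)\ge2\,(h(u)-h(v))^+ .
\end{equation}
The regret of a walk is the sum of the regrets of its steps. For an $a$--$b$ walk it equals the length plus $h(a)-h(b)$. Deleting points from a walk never increases its regret.

The algorithm guesses a highest item $t$ of $S^*$ and puts
\[
\Omega_t=\{v\in\Omega: h(v)\le h(t),\ \{t,v\}\in\I\},\qquad \sigma=\bgt-\rho(\{t\})>0 .
\]
Optimal routes through three points can be found in polynomial time, so $\Omega_t$ is computable. All walks below lie in $\Omega_t+r$. A \emph{track} is a walk of regret at most $\sigma$ that consists of $r$ followed by zero or more distinct items. We will see that tracks are feasible. For weights $w\ge0$, the procedure $\Best(w)$ applies (T3) from $r$ to every $v\in\Omega_t$ with bound $h(v)+\sigma$, takes the heaviest result and deletes repetitions. It returns a track with at least a third of the largest weight of a track.

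A \emph{flow} is a finite family of arcs on $\Omega_t+r$, with loops and parallel arcs allowed and no arc entering $r$. Each arc $(u,v)$ has a nonnegative \emph{mass} and a \emph{cost} of at least $\gamma(u,v)$. At every item the \emph{excess}, that is, the entering mass minus the leaving mass, must be nonnegative. The \emph{value} of a flow is the mass leaving $r$, which equals the total excess. Its cost is the sum of mass times cost over its arcs.

A \emph{slot} is a triple $s=(a,b,\beta)$ with
\[
a\in\Omega_t+r,\qquad b\in\Omega_t\setminus\{a\},\qquad \beta\in\{0,\tfrac{\sigma}{n},\tfrac{2\sigma}{n},\dots,\sigma\},\qquad \beta\ge\gamma(a,b).
\]
We regard it as an arc $(a,b)$ of cost $\beta$. A walk \emph{fits} $s$ if it goes from $a$ to $b$ with regret at most $\beta$. There are $O(n^3)$ slots.

For masses $y_s$ on the slots, let $x_v$ denote the mass leaving item $v$. Given an integer $K\ge12$, we call $y$ a \emph{plan} if it is a flow of value at most 1 and cost at most $2\sigma$, and there are numbers $\lambda_Z\ge0$, indexed by tracks, such that
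\begin{equation}\label{eq:load}
\sum_Z\lambda_Z\le1,\qquad x_v\le\frac1K\sum_{Z\ni v}\lambda_Z\quad(v\in\Omega_t).
\end{equation}
In a plan every $y_s$ is at most 1, and $\sum_sy_s\le1+n/K\le2n$. Given nonnegative integers $\tau_s$, we can find in polynomial time a plan whose weight $\tau\cdot y$ is at least a quarter of the maximum. This is a standard use of the ellipsoid method, given in Appendix~\ref{app:lp}.

\subsubsection{Residual Values}

Draw $M=1000n^3$ independent uniformly random subsets $R_1,\dots,R_M$ of $\Omega$, and define the nonnegative submodular function
\[
g(X)=\sum_{j=1}^M f(X\cap R_j).
\]
A \emph{minorant} is an integer vector $w\ge0$ with $w(X)\le g(X)$ for all $X\subseteq\Omega$. Its \emph{residual} is
\[
g_w(X)=\min_{X\subseteq Y\subseteq\Omega}\bigl(g(Y)-w(Y)\bigr).
\]
This function is monotone, vanishes on $\emptyset$, and can be evaluated by (T1). It is also submodular: if $Y$ and $Y'$ attain the minima for $X$ and $X'$, then $Y\cup Y'$ and $Y\cap Y'$ are candidates for $X\cup X'$ and $X\cap X'$. Writing $g_0$ for the residual of the zero vector, we have
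\begin{equation}\label{eq:resid}
g_w(X)\ge g_0(X)-w(\Omega).
\end{equation}

Let $Q=\{q_1,\dots,q_l\}$, let $Q_i=\{q_1,\dots,q_i\}$, and let $\tau$ be an integer with $0\le\tau\le g_w(Q)$. To \emph{pay $\tau$ on $Q$}, we add to $w$ the vector $z\ge0$ that is supported on $Q$ and has
\[
z_{q_i}=\min\{\tau,g_w(Q_i)\}-\min\{\tau,g_w(Q_{i-1})\}.
\]
Then $z(Q)=\tau$. Since $z_{q_i}\le g_w(Q_i)-g_w(Q_{i-1})$, submodularity and monotonicity give $z(X)\le g_w(X)\le g(X)-w(X)$ for all $X$. So $w+z$ is again a minorant.

For a slot $s=(a,b,\beta)$, let $Q_s(w)$ be the walk returned by (T4) on $\Omega_t+r$ for the function $g_w$, the integer $K$ and the bound $\beta+h(b)-h(a)$. This walk fits $s$. Put $\val_s(w)=g_w(Q_s(w))$.

\subsubsection{Stage-1: Building the Plans}

Set $\delta=1/20000$ and $T=2n/\delta$. In round $i=1,\dots,T$, Stage-1 chooses a \emph{credit} $\tau^i_s$ for every slot and a plan $y^i$. The first $i$ rounds define the following random experiment.

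\begin{quote}
$\Trial(i)$: Start with $w=0$. For $j=1,\dots,i$, activate each slot $s$ independently with probability $y^j_s/T$. If exactly one slot $s$ is active in step $j$ and $\val_s(w)\ge\tau^j_s$, pay $\tau^j_s$ on $Q_s(w)$. After the last step, return $w$.
\end{quote}

In round $i$ we run $\Trial(i-1)$ independently $N$ times, and let $\tau^i_s$ be the $(\delta N)$-th smallest of the $N$ values of $\val_s$. We call the credits \emph{accurate} if, for all $i$ and $s$, a fresh output $w$ of $\Trial(i-1)$ satisfies
\begin{equation}\label{eq:accurate}
\Pr[\val_s(w)<\tau^i_s]\le2\delta,\qquad \Pr[\val_s(w)\le\tau^i_s]\ge\delta/2 .
\end{equation}
Both inequalities hold if the empirical distribution function is everywhere within $\delta/2$ of the true one. Given the earlier rounds, this fails for one pair $(i,s)$ with probability at most $2e^{-N\delta^2/2}$, by the Dvoretzky--Kiefer--Wolfowitz inequality~\cite{Mas}. There are $O(n^4)$ pairs. We can therefore fix $N=O(\log(n+1))$, a multiple of $1/\delta$, so that the credits are accurate with probability at least $3/4$.

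\subsubsection{Stage-2: Extracting a Route}

Stage-2 runs one fresh trial, finds a track that is heavy for the resulting minorant, and records its intersections with the sets $R_j$. Algorithm~\ref{algo} gives the whole procedure.

\begin{algorithm}[t]
\caption{submodular maximization under a routing budget}\label{algo}
\DontPrintSemicolon
draw $R_1,\dots,R_M$ and set $\mathcal T\leftarrow\emptyset$\;
\ForEach{$t\in\Omega$ and $K=12\cdot2^l$ with $1\le 2^l<2n$}{
  \For(\tcp*[f]{Stage-1}){$i=1,\dots,T$}{
    compute the credits $\tau^i$ from $N$ runs of $\Trial(i-1)$\;
    find a plan $y^i$ for which $\tau^i\cdot y^i$ is at least a quarter of the maximum\;
  }
  $w\leftarrow\Trial(T)$ and $Z\leftarrow\Best(w)$ \tcp*{Stage-2}
  add $Z\cap R_1,\dots,Z\cap R_M$ to $\mathcal T$\;
}
\Return a set in $\mathcal T$ of largest $f$-value\;
\end{algorithm}

\subsection{Theoretical Performance}

Until the proof of the main theorem, we fix $t$, $K$ and the sets $R_j$. We first relate tracks to feasible sets. This is the only part of the analysis in which the two routing models differ.

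\begin{theorem}\label{thm:tracks}
\textup{(a)} For every integer $j\ge1$, the items of a walk of regret at most $j\sigma$ can be covered by $j$ tracks.
\textup{(b)} Every track is feasible.
\textup{(c)} If $S\subseteq\Omega_t$ and $S+t\in\I$, then $S$ is the disjoint union of two tracks.
\end{theorem}
\begin{proof}
(a) Cut the walk greedily into maximal parts of regret at most $\sigma$, dropping the step between consecutive parts. Each part except the last, together with the step after it, has regret more than $\sigma$. So there are at most $j$ parts. Put $r$ in front of each part, which adds no regret by \eqref{eq:regret}, and delete repetitions.

(b) A track ending at $v$ has length at most $h(v)+\sigma\le h(t)+\sigma$. In the tree model this bound equals $\bgt$. In the tour model, returning to $r$ gives length at most $2h(t)+\sigma=\bgt$.

(c) A tour through $S+t$ of cost at most $\bgt$ splits into two $r$--$t$ walks, whose regrets sum to at most $\bgt-2h(t)=\sigma$. For a tree, doubling the edges off the $r$--$t$ path gives one $r$--$t$ walk of length at most $2\bgt-h(t)$, and hence of regret at most $2\sigma$. In both cases (a) covers $S$ by two tracks. Deleting items makes this cover a partition of $S$.
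\end{proof}

The next theorem is the only place where we use the $k$-system property. Fix weights $\omega\ge0$ on $\Omega_t$ and an ordering of $\Omega_t$ by nonincreasing weight. For $A\subseteq\Omega_t$, start with $S=\emptyset$, scan the items in this order, and add $v$ to $S$ if $v\in A$ and $S+v+t\in\I$. Call the result $G(A)$. The algorithm never has to compute it.

\begin{theorem}\label{thm:greedy}
Let $K\ge12k$, let $x$ satisfy \eqref{eq:load}, and let $0\le p\le x$. If $A$ contains each item $v$ independently with probability $p_v$, then
\[
\E\,\omega(A\setminus G(A))\le\frac16\sum_vp_v\omega_v .
\]
\end{theorem}
\begin{proof}
For $S$ with $S+t\in\I$, let $C(S)=\{v\in\Omega_t:S+v+t\notin\I\}$. Then $S+t$ is a base of $(S+t)\cup C(S)$. Tracks are feasible, so a track contains at most $k(|S|+1)$ items of $C(S)$. This is at most $2k|S|$ when $S\neq\emptyset$, and $C(\emptyset)=\emptyset$ by the definition of $\Omega_t$. In all cases \eqref{eq:load} gives $p(C(S))\le2k|S|/K\le|S|/6$.

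Let $X$ be the set of items $v$, in $A$ or not, that belong to $C(S)$ at the moment $v$ is scanned. For every prefix $Y$ of the ordering, $X\cap Y\subseteq C(G(A)\cap Y)$, and so $p(X\cap Y)\le|G(A)\cap Y|/6$. Taking $Y=\{v:\omega_v>\eta\}$ and integrating over $\eta\ge0$ yields
\[
\sum_{v\in X}p_v\omega_v\le\tfrac16\,\omega(G(A))\le\tfrac16\,\omega(A).
\]
The event $v\in X$ depends only on earlier items, so it is independent of $v\in A$. Since $A\setminus G(A)=A\cap X$, the left side has expectation $\E\,\omega(A\setminus G(A))$.
\end{proof}

We now find a single track from which a constant fraction of the weight can be reached by a cheap flow.

\begin{theorem}\label{thm:hubs}
Let $K\ge12k$, let $x\ge0$ satisfy \eqref{eq:load}, and let $\omega\ge0$. There are a track $P$, a flow $\psi$ of value at most $2$ and cost at most $2\sigma$, and a set of \emph{entry arcs} of $\psi$ with the following properties. Every entry arc starts at a point of $P$, possibly $r$. The mass $m_v$ of the entry arcs into $v$ satisfies
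\[
m_v\le x_v\quad(v\in\Omega_t),\qquad \sum_vm_v\omega_v\ge\frac1{16}\sum_vx_v\omega_v .
\]
\end{theorem}
\begin{proof}
Put $L=\sum_vx_v\omega_v$. Let $A$ contain each $v$ independently with probability $x_v$, and split $A$ into $A_1$ and $A_2$ by independent fair coins. Let $S=G(A)$ and $H=G(A_1)$, and call the items of $H$ \emph{hubs}. Theorem~\ref{thm:greedy}, with $p=x$ and with $p=x/2$, gives
\begin{equation}\label{eq:SH}
\E\,\omega(S)\ge\tfrac56L,\qquad \E\,\omega(A_1\setminus H)\le\tfrac1{12}L .
\end{equation}
By Theorem~\ref{thm:tracks}(c), partition $S$ into two tracks, in a way that depends only on $A$. A \emph{gap} is a maximal run of consecutive items on one of these tracks that contains no hub. In every gap that meets $A_2$, choose one heaviest item of $A_2$ and call it \emph{served}.

We bound the served weight level by level. Fix $\eta\ge0$. On each of the two tracks, list the items of weight more than $\eta$ in their order on the track. Call a listed item \emph{good} if it is in $A_2$ and either it is first in its list or its predecessor in the list is in $A_1$. Given $A$, each listed item is good with probability at least $1/4$.

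Discard the good items whose predecessor is in $A_1\setminus H$. Consider two remaining good items on the same track. The predecessor of the later one is a hub, and it is not the earlier one, which is in $A_2$. So a hub lies strictly between them. The remaining good items therefore lie in distinct gaps, and each of these gaps has a served item of weight more than $\eta$. Hence
\[
\E\,|\{v\text{ served}:\omega_v>\eta\}|\ \ge\ \tfrac14\E\,|\{v\in S:\omega_v>\eta\}|-\E\,|\{v\in A_1\setminus H:\omega_v>\eta\}| .
\]
Integrating over $\eta$ and using \eqref{eq:SH}, the expected served weight is at least $\frac5{24}L-\frac1{12}L=\frac18L$.

Fix an outcome of $A_1$ for which the conditional expectation is at least $L/8$. This fixes $H$. Delete from the two tracks every item that is neither a hub nor served. Each served item is now immediately preceded by a hub or by $r$. Send one unit of mass along each shortened track, with arc costs $\gamma$, and let $\psi$ be the expectation of this flow given $A_1$. Its value is at most 2 and its cost is at most $2\sigma$. For $v\notin A_1$, all the mass entering $v$ comes from $H+r$, and it equals
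\[
\Pr[v\text{ is served}\mid A_1]\le\Pr[v\in A_2\mid A_1]=\frac{x_v/2}{1-x_v/2}\le x_v .
\]
Finally, partition $H$ into two tracks by Theorem~\ref{thm:tracks}(c). Every arc of $\psi$ into $\Omega_t\setminus A_1$ starts on one of them. Weighted by $\omega$ at their heads, these arcs have total mass at least $L/8$. Let $P$ be a track that accounts for at least half of this amount, and let the entry arcs be the arcs from $P$ into $\Omega_t\setminus A_1$.
\end{proof}

The following rounding theorem is the core of the analysis. In it a plan may contain several copies of a slot, which are treated as different slots.

\begin{theorem}\label{thm:round}
Let $K\ge12k$, let $y$ be a plan, let $\tau\ge0$, and put $\Lambda=\tau\cdot y$. Activate each slot $s$ independently with probability $y_s$. Using additional randomness, one can choose a set $F$ of active slots such that
\begin{itemize}
\item[\textup{(a)}] $\E\,\tau(F)\ge\Lambda/3200$, and
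\item[\textup{(b)}] for every choice of walks $Q_s$ fitting the slots $s\in F$, the items of all these walks can be covered by $11$ tracks.
\end{itemize}
\end{theorem}
\begin{proof}
\textbf{Extending slots to excursions.} For an item $v$ with $x_v>0$, put $\omega_v=\sum_{s\text{ leaving }v}y_s\tau_s/x_v$, and otherwise put $\omega_v=0$. Take $P$, $\psi$ and the entry arcs from Theorem~\ref{thm:hubs}. The union of $y$ and $\psi$ is a flow of value at most 3 and cost at most $4\sigma$.

We modify this flow as follows. For every entry arc $(u,v)$, of original mass $\mu>0$, and every slot $s=(v,b,\beta)$, remove mass $\mu y_s/x_v$ from both. Put this mass on a new \emph{marked} arc $(u,b)$ with cost $\gamma(u,v)+\beta$ and \emph{label} $s$. In total the entry arc loses exactly $\mu$, and the slot loses $y_sm_v/x_v\le y_s$. Also mark every slot leaving $r$, and label it by itself. The result is a flow $\phi$ with the same value and cost as before. All marked arcs start on $P$.

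Split every point of $P$ into a source, which keeps its outgoing arcs, and a sink, which keeps its incoming arcs. Only the sources now have more leaving mass than entering mass. So $\phi$ decomposes into cycles and paths that start at sources and end at sinks or at items outside $P$ with positive excess. The paths that end outside $P$ have total mass at most 3. A marked arc can occur only as the first arc of a path.

Call a path that begins with a marked arc an \emph{excursion}. An excursion $e$ has a mass $\mu_e>0$, a first point $u_e$ on $P$, a last point $v_e$, and the label $s(e)$ of its first arc. Let $\beta_e$ be the sum of its arc costs. By construction,
\begin{equation}\label{eq:exc}
\sum_{e:\,s(e)=s}\mu_e\le y_s,\qquad
\sum_e\mu_e\beta_e\le4\sigma,\qquad
\sum_e\mu_e\tau_{s(e)}=\sum_{s\text{ leaving }r}y_s\tau_s+\sum_vm_v\omega_v\ge\frac{\Lambda}{16}.
\end{equation}
Any walk that fits $s(e)$ can be substituted for that slot in $e$. This gives a $u_e$--$v_e$ walk $W_e$ of regret at most $\beta_e$ that contains the given walk.

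\medskip\noindent\textbf{Classifying the excursions.} Add to $\phi$ one unit of mass along $P$, with arc costs $\gamma$. The resulting flow has value at most 4 and cost at most $5\sigma$. For $z\ge0$, let $U(z)$ be the mass of its arcs $(u,v)$ with $h(u)\le z<h(v)$, and let $D(z)$ be the mass of those with $h(v)\le z<h(u)$. The difference $U(z)-D(z)$ is the total excess of the items higher than $z$, so it is at most 4. By \eqref{eq:regret}, $\int_0^\infty D(z)\,dz\le5\sigma/2$.

Call $z$ \emph{clean} if $D(z)<1$. Then $U(z)<5$ for clean $z$, and $U(z)\le5D(z)$ for all other $z$. An excursion with $h(u_e)\le z<h(v_e)$ uses an arc counted in $U(z)$, so all such excursions together have mass at most $U(z)$.

Let $J_e$ be the set of clean heights in $[h(u_e),h(v_e))$. It is a finite union of intervals closed on the left, so it has a minimum if it is nonempty. Call $e$ \emph{open} if $v_e$ is not on $P$. Otherwise call it \emph{long} if $J_e\ne\emptyset$, and \emph{short} if $J_e=\emptyset$. For the short excursions,
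\[
\sum_{e\text{ short}}\mu_e\,(h(v_e)-h(u_e))^+\le\int_{z\text{ not clean}}U(z)\,dz\le\frac{25\sigma}{2}.
\]
Give each excursion the \emph{price}
\[
\pi_e=\begin{cases}
\sigma & \text{if $e$ is open},\\
\min\{\sigma,\ \beta_e\} & \text{if $e$ is long},\\
\min\{\sigma,\ 2\beta_e+2(h(v_e)-h(u_e))^+\} & \text{if $e$ is short}.
\end{cases}
\]
Then
\begin{equation}\label{eq:price}
\sum_e\mu_e\pi_e\le3\sigma+8\sigma+25\sigma=36\sigma .
\end{equation}

\medskip\noindent\textbf{Choosing $F$.} Each active slot $s$ independently \emph{picks} at most one excursion with label $s$, picking $e$ with probability $\mu_e/(100y_s)$. This is possible by \eqref{eq:exc}, and $e$ is picked with overall probability $\mu_e/100$. A picked excursion $e$ is \emph{retained} if
\begin{itemize}
\item[(i)] the other picked excursions have total price at most $\sigma$, and
\item[(ii)] in case $e$ is long, $\min J_e\notin J_{e'}$ for every other picked long excursion $e'$.
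\end{itemize}
Let $F$ be the set of labels of the retained excursions.

Condition on $e$ being picked. Then no other excursion with the same label is picked, and the choices of the other slots are unaffected. By \eqref{eq:price} and Markov's inequality, (i) fails with probability at most $0.36$. For long $e$ we have $U(\min J_e)<5$, so (ii) fails with probability at most $0.05$. Thus $e$ is retained with overall probability at least $\mu_e/200$. Retained excursions have distinct labels, so \eqref{eq:exc} gives (a).

\medskip\noindent\textbf{Covering the walks.} Fix walks $Q_s$ for $s\in F$. By (i), the retained excursions have total price at most $2\sigma$. At most two of them have price $\sigma$. For each of these, $Q_{s(e)}$ has regret at most $\sigma$ and is covered by one track. Every other retained excursion is short or long, and its price is the second term of the minimum defining it.

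For each remaining short excursion, insert into $P$ at $u_e$ the walk $W_e$ followed by its reversal. The regret of this closed walk equals its length, which is at most $2(\beta_e+h(v_e)-h(u_e))\le\pi_e$. All the insertions together give one walk of regret at most $3\sigma$.

The sets $J_e$ of the remaining long excursions are intervals in the ordered set of clean heights. If two of them met, one would contain the minimum of the other, contrary to (ii). So we can number these excursions $e_1,e_2,\dots$ with $J_{e_1}<J_{e_2}<\cdots$.

If $z$ is clean, no step of $P$ descends across $z$, since such a step would contribute 1 to $D(z)$. Hence all points of $P$ of height at most $z$ precede all its higher points. Taking $z\in J_{e_j}$ shows that $u_{e_j}$ precedes $v_{e_j}$ on $P$. Any $z\in J_{e_{j+1}}$ satisfies $h(v_{e_j})\le z<h(u_{e_{j+2}})$, so $v_{e_j}$ precedes $u_{e_{j+2}}$. We may therefore replace the part of $P$ from $u_{e_j}$ to $v_{e_j}$ by $W_{e_j}$, simultaneously for all odd $j$. The result is a walk of regret at most $3\sigma$. The even $j$ give another such walk.

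By Theorem~\ref{thm:tracks}(a), each of these three walks is covered by three tracks. In total we have used at most $2+3\cdot3=11$ tracks.
\end{proof}

It remains to show that Stage-1 collects enough credit.

\begin{theorem}\label{thm:value}
Suppose the credits are accurate, and put $\Lambda=\frac1T\sum_{i=1}^T\tau^i\cdot y^i$. Then every track $Z$ satisfies
\[
\Lambda\ge\frac{g_0(Z)}{4\alpha_K+2/\delta}.
\]
\end{theorem}
\begin{proof}
Write $Z=(o_0=r,o_1,\dots,o_m)$; we may assume $m\ge1$. Fix a round $i$ and an offset $j\in\{0,\dots,K-1\}$. Cut $Z$ at every $o_p$ with $0<p<m$ and $p\equiv j\pmod K$. Let $Y_l$ consist of the points of the $l$-th segment other than its first point. The sets $Y_l$ partition the items of $Z$, and $|Y_l|\le K$. Let $s_l$ be the slot with the same endpoints as this segment, whose cost is the regret of the segment rounded up to a multiple of $\sigma/n$. The segment fits $s_l$, so (T4) gives
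\begin{equation}\label{eq:piece}
g_w(Y_l)\le\alpha_K\val_{s_l}(w)\qquad\text{for every minorant }w .
\end{equation}

Let $\Delta_l=g_0(Y_1\cup\dots\cup Y_l)-g_0(Y_1\cup\dots\cup Y_{l-1})$, so that $\sum_l\Delta_l=g_0(Z)$. For any set $J$ of indices, submodularity and \eqref{eq:resid} give
\[
\sum_{l\in J}\Delta_l\le g_0\Bigl(\bigcup_{l\in J}Y_l\Bigr)\le w(\Omega)+\sum_{l\in J}g_w(Y_l).
\]
Choosing $J=\{l:\Delta_l>g_w(Y_l)\}$, we obtain
\begin{equation}\label{eq:deficit}
\sum_l\bigl(\Delta_l-g_w(Y_l)\bigr)^+\le w(\Omega).
\end{equation}

Now let $w$ be a fresh output of $\Trial(i-1)$. A trial pays only the credits of active slots, so $\E\,w(\Omega)\le\Lambda$. By \eqref{eq:accurate} and \eqref{eq:piece}, for each $l$ we have $g_w(Y_l)\le\alpha_K\tau^i_{s_l}$ with probability at least $\delta/2$. Taking expectations in \eqref{eq:deficit} gives $\frac\delta2\sum_l(\Delta_l-\alpha_K\tau^i_{s_l})\le\Lambda$, that is,
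\begin{equation}\label{eq:offset}
\sum_l\tau^i_{s_l}\ge\frac{g_0(Z)-2\Lambda/\delta}{\alpha_K}.
\end{equation}

For each offset, the slots $s_l$ form a path from $r$ of cost at most $\sigma+m\sigma/n\le2\sigma$. Send mass $1/K$ along each of these $K$ paths. An item of $Z$ is the tail of a slot for at most one offset, so \eqref{eq:load} holds with $\lambda_Z=1$. We thus get a plan whose $\tau^i$-weight is at least the right side of \eqref{eq:offset}. By the choice of $y^i$, we have $4\alpha_K\,\tau^i\cdot y^i\ge g_0(Z)-2\Lambda/\delta$. Averaging over $i$ proves the theorem.
\end{proof}

We can now prove our main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds in both the tour model and the tree model. Algorithm~\ref{algo} runs in polynomial time and, without being given $k$, returns a set $S$ with
\[
\rho(S)\le\bgt\qquad\text{and}\qquad \E f(S)\ge\frac{\OPT}{C\log(k+1)} .
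\]
\end{theorem}
\begin{proof}
Every set in $\mathcal T$ is a subset of a track. It is feasible by Theorem~\ref{thm:tracks}(b), whose proof also supplies a route within the budget. The running time is checked in Section~\ref{sub:time}.

Fix $Y\supseteq S^*$. By (T2), $\E f(Y\cap R_j)\ge\OPT/4$. All values of $f$ lie in $[0,n\,\OPT]$, because $f$ is subadditive and singletons are feasible. Hoeffding's inequality gives
\[
\Pr[g(Y)<M\cdot\OPT/5]\le\exp\bigl(-2M/(20n)^2\bigr)=e^{-5n}.
\]
By a union bound over $Y$, we have $g_0(S^*)\ge M\cdot\OPT/5$ with probability at least $0.98$.

Consider the iteration in which $t$ is a highest item of $S^*$ and $12k\le K<24k$. With probability at least $1/2$, the above bound on $g_0(S^*)$ holds and the credits of this iteration are accurate. Condition on any such outcome of the sets $R_j$ and of Stage-1. Since $t\in S^*\subseteq\Omega_t$, Theorem~\ref{thm:tracks}(c) partitions $S^*$ into two tracks. One of them has $g_0$-value at least $M\cdot\OPT/10$. Theorem~\ref{thm:value} therefore gives
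\begin{equation}\label{eq:Lambda}
\Lambda\ge\frac{M\cdot\OPT}{10\,(4\alpha_K+2/\delta)} .
\end{equation}

Regard each pair $(i,s)$ as a copy of slot $s$ with mass $y^i_s/T$ and weight $\tau^i_s$. These copies form a plan of weight $\Lambda$, since an average of plans is a plan. The trial in Stage-2 activates them independently, each with probability equal to its mass. Let $F$ be the set given by Theorem~\ref{thm:round} for these activations.

Say that an active pair \emph{fails} if the trial does not pay its credit. Suppose $(i,s)$ is active. Another slot is active in step $i$ with probability at most $2n/T=\delta$. The minorant at the start of step $i$ is independent of the activations in that step, so by \eqref{eq:accurate} it has $\val_s<\tau^i_s$ with probability at most $2\delta$. The failed pairs thus have expected weight at most $3\delta\Lambda$. Let $F'$ be the set of pairs in $F$ that do not fail. However failures are correlated with $F$,
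\[
\E\,\tau(F')\ge\Bigl(\frac1{3200}-3\delta\Bigr)\Lambda\ge\frac{\Lambda}{6400}.
\]

The credit of each pair in $F'$ was paid on a walk that fits its slot. For the pairs in $F\setminus F'$, take the one-step walks between their endpoints. By Theorem~\ref{thm:round}(b), 11 tracks cover all these walks. So under the final minorant $w$, some track has weight at least $\tau(F')/11$, and $Z=\Best(w)$ has $w(Z)\ge\tau(F')/33$. Since $w$ is a minorant,
\[
\max_jf(Z\cap R_j)\ge\frac{g(Z)}{M}\ge\frac{w(Z)}{M}\ge\frac{\tau(F')}{33M}.
\]
Combining this with \eqref{eq:Lambda} and removing the conditioning,
\begin{equation}\label{eq:final}
\E f(S)\ge\frac{\OPT}{2\cdot33\cdot6400\cdot10\,(4\alpha_K+2/\delta)} .
\end{equation}
Finally, $\alpha_K=O(\log K)$ and $K<24k$.
\end{proof}

The logarithm enters \eqref{eq:final} only through (T4). For bounded $k$ it can be removed, and~\cite{BN} is then not needed.

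\begin{corollary}\label{cor:fixed}
There is an absolute constant $C'$ such that, given $k$, a feasible set of expected value at least $\OPT/C'$ can be found in time $n^{O(k)}$ times a polynomial in the input size.
\end{corollary}
\begin{proof}
Use only $K=12k$, and replace (T4) by exhaustive search over the walks with at most $K$ intermediate points. By the triangle inequality this gives $\alpha_K=1$. The proof of \eqref{eq:final} is unchanged.
\end{proof}

\subsection{Asymptotic Time Complexity}\label{sub:time}

There are $O(n\log n)$ pairs $(t,K)$. We bound the work for one pair.

\textbf{Time cost in Stage-1.} There are $T=O(n)$ rounds. A round runs $N=O(\log n)$ trials, each with at most $T$ calls of (T4) and at most $T$ payments. It then evaluates $O(n^3)$ slots on each of the $N$ minorants, and solves one linear program approximately.

\textbf{Time cost in Stage-2.} This stage needs one trial and at most $n$ calls of (T3). It produces $M=O(n^3)$ candidate sets.

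Altogether the algorithm makes $O(n^5\log^2n)$ calls of (T4). Each query to a residual is one submodular minimization. All credits, residual values and entries of minorants are integers in $[0,Mn\,\OPT]$, so their bit lengths are polynomial. The running time is therefore polynomial, with an exponent independent of $k$.

\subsection{Remarks about the Guarantee}\label{sub:remarks}

\textbf{High probability.} Put $\Gamma=C\log(k+1)$. Since $f(S)\le\OPT$, one run reaches $\OPT/(2\Gamma)$ with probability at least $1/(2\Gamma)$. The best of $O(n\log(n+1))$ runs reaches this value with probability at least $1-2^{-n}$.

\textbf{Small optimal sets.} The size of $S^*$ may be below $k$. To cover this case, also add to $\mathcal T$ the sets $Q_s(0)\cap R_j$ for all slots $s$ and all $j$. They are feasible by Theorem~\ref{thm:tracks}. When $K\ge|S^*|$, the better of the two tracks of $S^*$ fits a single slot and has at most $K$ items, so this slot has $g(Q_s(0))\ge\val_s(0)\ge g_0(S^*)/(2\alpha_K)$. Thus $k$ can be replaced by $\min\{k,|S^*|\}$ in Theorem~\ref{thm:main}.

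\textbf{Routes without a depot.} If no depot is prescribed, guess an item $o\in S^*$, place the depot at its leaf, and delete the items $v$ with $\{o,v\}\notin\I$. The new feasible sets are those with $S+o\in\I$, and they include $S^*$. If $S$ is a new base of a nonempty set $X$, then $S\neq\emptyset$ and $S+o$ is an old base of $X+o$. So every feasible subset of $X$ has at most $k(|S|+1)\le2k|S|$ items. The new family is a $2k$-system, and Theorem~\ref{thm:main} and Corollary~\ref{cor:fixed} carry over.

\section{Conclusion}\label{sec:concl}

For tour and tree budgets in undirected graphs, nonmonotone submodular maximization can be approximated within $O(\log(k+1))$ with no over-budget, where $k$ is the $k$-system parameter of the constraint. The reason is that, up to a constant factor, all the difficulty lies in walks through $O(k)$ items. It remains open whether the algorithm can be derandomized or made practical. We also do not know whether Theorem~\ref{thm:round} has a directed analogue, since its proof reverses short excursions and bounds descents by regret.

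\appendix
\section{Computing a Plan}\label{app:lp}

We use approximate separation in the dual, as is done for the configuration program in~\cite{FS}. Write the excess, value and cost constraints of a plan as $\mathbf Ay\le\mathbf b$, where $\mathbf b\ge0$. The primal program maximizes $\tau\cdot y$ over $y,\lambda\ge0$ subject to these constraints and \eqref{eq:load}. Its dual is
\[
\min\ \mathbf b\cdot\xi+\nu\quad\text{subject to}\quad
\begin{cases}
(\mathbf A^{\top}\xi)_s+Kp_a\ge\tau_s & \text{for every slot }s=(a,b,\beta),\\
p(Z)\le\nu & \text{for every track }Z,\\
\xi,p,\nu\ge0,
\end{cases}
\]
where $p_r=0$. Let $V^*$ be the common optimum, and let $\tau_{\max}=\max_s\tau_s$. If $\tau_{\max}=0$, return $y=0$. Otherwise,
\[
\tau_{\max}/K\le V^*\le2n\tau_{\max}.
\]
For the lower bound, put mass $1/K$ on a heaviest slot $(a,b,\beta)$ and, if $a\ne r$, also on $(r,a,0)$.

For every $V=(4/3)^j\tau_{\max}/(4K)$ with $j\ge0$ and $V\le2n\tau_{\max}$, run the ellipsoid method on the dual constraints together with $\mathbf b\cdot\xi+\nu\le V$. At a query point, first check the constraints that are not indexed by tracks. If they hold, compute $Z=\Best(p)$. If $p(Z)>\nu$, use this constraint as the cut. Otherwise abandon the run. In that case $(\xi,p,3\nu)$ is dual feasible, and so $V^*\le3V$.

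One of the values tried satisfies $V^*/4\le V<V^*/3$, so its run is not abandoned. That run ends after polynomially many steps, and the constraints it has used form an infeasible system~\cite{GLS}. By duality, the primal program restricted to the tracks found in that run has optimum more than $V$. We therefore solve the primal program restricted to the tracks found in all runs. It has polynomial size, and its solution is a plan of weight at least $V^*/4$.

\end{document}
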